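\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{corl}{Corollary}[section]

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\begin{frontmatter}

\title{Sharp bounds on the Lyapunov exponents of linear systems under time-changed perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E_t$ be the inverse of a $\beta$-stable subordinator. Wu proved that a stable system $\dd X=AX\dd t$ keeps its exponential decay under a perturbation $f(E_t,X)\dd E_t$ with integrable gain. We determine how far the sample-path part of this result extends. For any deterministic, locally square integrable matrix function $Q$, we bound from above and below all singular values of the fundamental matrix of $\dd X=AX\dd t+Q(E_t)X\dd E_t$. No commutation or irreducibility is assumed. As a consequence, the Lyapunov exponents almost surely exist as limits and equal the real parts of the eigenvalues of $A$ whenever
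\[
\int_0^s\|Q\|=o\big(s^{1/\beta}(\log\log s)^{1-1/\beta}\big),\qquad \log^+\!\int_0^s\|Q\|^2=o\big((s/\log\log s)^{1/\beta}\big).
\]
If these real parts are not all equal, examples show that neither $o$ can be replaced by $O$. For nonlinear perturbations with $\|f(s,x)\|\le g(s)\|x\|$ and $\vartheta=\limsup t^{-1}\int_0^{E_t}g<\infty$, the possible upper exponents of nonzero nonanticipating solutions fill exactly the intervals $[a,a+\vartheta]$, where $a$ runs over the same real parts.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A disturbance that acts in short bursts, separated by long waiting times, is often modelled by running it on the clock
\[
E_t=\inf\{s>0:U(s)>t\},
\]
where $U$ is the subordinator with $\mathbb{E}e^{-zU(s)}=e^{-sz^\beta}$ and $0<\beta<1$. A calculus for equations containing both $\dd t$ and $\dd E_t$ is given in \cite{Kobayashi}. Their stability theory begins with Wu \cite{Wu}, who considers, among other systems,
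\begin{equation}\label{nonlinear}
\dd X(t)=AX(t)\dd t+f(E_t,X(t))\dd E_t,\qquad X(0)=x_0\in\R^n,\qquad \|f(s,x)\|\le g(s)\|x\|.
\end{equation}
By \cite[Theorem 3.2]{Wu}, sample paths and moments decay exponentially if the eigenvalues of $A$ have negative real parts and $\int_0^\infty g<\infty$. Further sufficient conditions, based on Lyapunov functions, appear in \cite{Wu2,NaneNi1,NaneNi2,ZhangYuan}. The closest to our subject is \cite[Theorem 3.1]{NaneNi2}. It treats scalar equations with time-changed L\'evy noise, and uses $E_t/t\to0$ to remove $\dd E_t$ terms of bounded gain from an upper bound on the Lyapunov exponent. This leaves two questions about Eq.~\eqref{nonlinear}. How large may $g$ be? And can a perturbation that does not commute with $A$ produce faster decay than $A$ predicts?

For the ordinary clock, Perron's theorem \cite[Chapter IV]{Coppel} says that every exponent is the real part of an eigenvalue of $A$ if $\int_t^{t+1}g\to0$. The corresponding hypothesis for $E_t$ fails already for $g\equiv1$, since $E_{t+1}-E_t$ is unbounded. Smallness in the mean is no substitute, because rare rotations can move the exponents, as in Millionshchikov's method \cite{Mill}; see Remark~\ref{ordinary}. Noise is known to prevent such cancellations when it is absolutely continuous on the space of matrices \cite{LY,AFGQ}, or when moment and irreducibility conditions hold uniformly in time \cite{GK}. Heavy-tailed products with identically distributed factors are studied in \cite{Peneau}. In Eq.~\eqref{nonlinear}, however, the only random quantities are the durations of the flow $e^{At}$, they have infinite mean, and the time dependence of $f$ is arbitrary.

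Our main result concerns the linear system
\begin{equation}\label{linear}
\dd\Phi(t)=A\Phi(t)\dd t+Q(E_t)\Phi(t)\dd E_t,\qquad \Phi(0)=I,
\end{equation}
where $Q$ is deterministic, Borel and locally square integrable. Here we take $g=\|Q\|$. For large $s$ put
\begin{equation}\label{GLR}
\begin{gathered}
G(s)=\int_0^sg(r)\dd r,\qquad L(s)=\log\Big(s+\int_0^s\|Q(r)\|^2\dd r\Big),\\
R(s)=G(s)+sL(s)^{1-\beta}+L(s)\log\log s.
\end{gathered}
\end{equation}
Let $a_1\ge\dots\ge a_n$ be the real parts of the eigenvalues of $A$, and let $\sigma_1(t)\ge\dots\ge\sigma_n(t)$ be the singular values of $\Phi(t)$. Theorem~\ref{main} shows that almost surely, for large $t$,
\[
|\log\sigma_i(t)-a_it|\le C(A,\beta)\,R(2E_t),\qquad i=1,\dots,n.
\]
The substance is the lower bound. It implies that the whole Lyapunov spectrum is preserved when $G=o(\ell)$ and $L=o(m)$, where
\begin{equation}\label{scales}
m(s)=\Big(\frac{s}{\log\log s}\Big)^{1/\beta},\qquad \ell(s)=m(s)\log\log s=s\,m(s)^{1-\beta}.
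\end{equation}
So the accumulated gain may grow faster than linearly, and the peaks of $Q$ may grow faster than exponentially. For every $A$ with $a_1>a_n$, Theorem~\ref{example} constructs smooth skew-symmetric perturbations that attain the term $sL^{1-\beta}$, and Corollary~\ref{threshold} shows that both scales in Eq.~\eqref{scales} are optimal. Finally, Theorem~\ref{bands} finds all upper exponents that nonanticipating solutions of Eq.~\eqref{nonlinear} can have, provided $G(E_t)=O(t)$. All of these results concern sample paths; moments and Brownian terms are not considered.

\section{Preliminaries}

This section fixes the notation and records four standard facts.

\noindent\textbf{Notation:} Matrices are real, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The letters $c,C$ denote positive constants that depend only on $A$ and $\beta$ and may change from line to line. ``For large $t$'' means beyond a finite time that may depend on the sample path and on the perturbation. The jumps $\Delta_r=U(r)-U(r-)$ form a Poisson point process with intensity $\dd r\,\Pi(\dd x)$, where $\Pi(x,\infty)=x^{-\beta}/\Gamma(1-\beta)\le x^{-\beta}$. The clock $E_t$ is continuous and equals $r$ on $[U(r-),U(r)]$. Since $U$ is the sum of its jumps, the intervals of this form with positive length cover almost every $t\ge0$.

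\begin{lem}\label{lil}
(\cite{Fristedt}, \cite[Chapter III]{Bertoin}) Almost surely,
\[
\liminf_{s\to\infty}U(s)/\ell(s)=c_\beta:=\beta(1-\beta)^{(1-\beta)/\beta}.
\]
\end{lem}

Because $U(E_t-)\le t$ and $E_{U(s)}=s$, it follows that almost surely
\begin{equation}\label{lilE}
\limsup_{t\to\infty}\ell(E_t)/t=1/c_\beta,\qquad\text{and in particular}\qquad E_t=o(t).
\end{equation}

\begin{lem}\label{sublevel}
(Sublevel estimate \cite[Section 2]{CCW}) Let $j\ge1$. If a smooth real function satisfies $|\varphi^{(j)}|\ge b>0$ on an interval, then the part of that interval where $|\varphi|\le\eta$ has measure at most $C_j(\eta/b)^{1/j}$, with $C_j$ depending only on $j$.
\end{lem}

\begin{lem}\label{ruelle}
(\cite[Proposition 1.3]{Ruelle}) Let $T_1,T_2,\dots$ be $n\times n$ matrices with $\limsup j^{-1}\log\|T_j\|\le0$. Suppose that, for each $i$, the $i$th singular value of $T_j\cdots T_1$ is $e^{a_ij+o(j)}$. Then $\lim j^{-1}\log\|T_j\cdots T_1x\|$ exists and belongs to $\{a_1,\dots,a_n\}$ for every $x\ne0$. On a suitable basis it takes the values $a_1,\dots,a_n$.
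\end{lem}

The next lemma is a form of L\'evy's conditional Borel--Cantelli lemma. Adaptedness and predictability refer to the usual augmentation of the filtration of $U$.

\begin{lem}\label{dichotomy}
Let $\zeta$ be a predictable process with values in $[1,\infty]$. Almost surely, either
\[
\limsup_{r\to\infty}\Delta_r/\zeta_r=\infty\qquad\text{or}\qquad\sum_{r>0}\min(1,\Delta_r/\zeta_r)<\infty.
\]
For $\zeta_r=1+U(r-)$ the first alternative holds almost surely.
\end{lem}

\begin{proof}
Consider the increasing processes $\sum_{r\le s}\min(1,\Delta_r/\zeta_r)$ and $\sum_{r\le s}\mathbf 1\{\Delta_r>M\zeta_r\}$ for $M=1,2,\dots$. The compensator of each is a positive constant times $\int_0^s\zeta_r^{-\beta}\dd r$. An increasing process with jumps at most $1$ and its continuous compensator are almost surely bounded or unbounded together: stop when one of them exceeds a given level and take expectations. This gives the dichotomy. For $\zeta_r=1+U(r-)$, the second alternative would make $\log(1+U(s))=\sum_{r\le s}\log(1+\Delta_r/\zeta_r)$ bounded, which is impossible.
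\end{proof}

\begin{defn}
Let $g\ge0$ be Borel and locally integrable.
\begin{itemize}
\item[(1)] A Borel function $f$ is \emph{admissible} if $\|f(s,x)\|\le g(s)\|x\|$ for all $s$ and $x$.
\item[(2)] A \emph{solution} of Eq.~\eqref{nonlinear} is a continuous process that satisfies the integral equation path by path and is nonanticipating, in the sense that $r\mapsto X(U(r))$ is adapted.
\item[(3)] The \emph{upper exponent} of a solution is $\chi(X)=\limsup_{t\to\infty}t^{-1}\log\|X(t)\|$. The trivial solution is \emph{almost surely exponentially stable} if $\chi(X)<0$ almost surely for every solution with $x_0\neq0$.
\end{itemize}
\end{defn}

Nonanticipation is automatic under the usual Lipschitz conditions. Item (3) is the notion used in \cite{NaneNi2}; it allows a random constant in front of the exponential. If that constant must be deterministic, as in \cite{Wu}, then $\int_0^\infty g<\infty$ cannot be relaxed at all. Indeed, $f=g(s)x$ gives $X(1)=e^{G(E_1)}e^Ax_0$, and $E_1$ is unbounded.

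\section{Sharp estimates for perturbed time-changed systems}

We first prove four lemmas. Eq.~\eqref{linear} is a linear Stieltjes equation whose driver $At+\int_0^{E_t}Q$ is continuous and of locally finite variation. Its solution is unique and invertible. For $t\le t'$, the Peano--Baker series gives
\begin{equation}\label{transition}
\big\|(\Phi(t')\Phi(t)^{-1})^{\pm1}-I\big\|\le\exp\big(\|A\|(t'-t)+G(E_{t'})-G(E_t)\big)-1.
\end{equation}

The first lemma takes the place of the Gronwall argument in \cite{Wu}. The coefficient of $G$ in it is $1$, even when $A$ is not normal.

\begin{lem}\label{gaps}
Let $X$ solve Eq.~\eqref{nonlinear} with $x_0\ne0$. Put $Y_r=X(U(r-))$ and $\Delta_r(t)=\min(U(r),t)-U(r-)$. Then $X$ never vanishes, and
\begin{equation}\label{gapformula}
-\|A\|t-G(E_t)\le\log\frac{\|X(t)\|}{\|x_0\|}\le G(E_t)+\sum_{r\le E_t}\log\frac{\|e^{A\Delta_r(t)}Y_r\|}{\|Y_r\|}.
\end{equation}
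Almost surely, for large $t$ and uniformly in $x_0$,
\begin{equation}\label{upper}
\log(\|X(t)\|/\|x_0\|)\le a_1t+G(E_t)+CE_t.
\end{equation}
\end{lem}

\begin{proof}
As long as $X\ne0$, the chain rule gives
\[
\log\frac{\|X(t)\|}{\|x_0\|}=\int_0^t\frac{X^TAX}{\|X\|^2}\dd u+\int_0^t\frac{X^Tf(E_u,X)}{\|X\|^2}\dd E_u.
\]
The two integrals have modulus at most $\|A\|t$ and $G(E_t)$, respectively. Hence $X$ cannot reach $0$, and the left inequality in Eq.~\eqref{gapformula} holds. Splitting the first integral over the intervals $[U(r-),U(r)]$, on which $X'=AX$, gives the right inequality.

Next, $\log\|e^{Au}\|\le a_1u+C\log(1+u)$ for all $u\ge0$, and $\sum_{r\le E_t}\Delta_r(t)=t$. Since $\int\log(1+x)\Pi(\dd x)<\infty$, the law of large numbers gives
\begin{equation}\label{lln}
\sum_{r\le s}\log(1+\Delta_r)\le Cs\qquad\text{for large }s.
\end{equation}
This proves Eq.~\eqref{upper}.
\end{proof}

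The lower bound rests on two observations. The first is that one random waiting time, even a very short one, can be replaced by a spectral projection at a controlled cost.

\begin{lem}\label{smallball}
Suppose $0$ is an algebraically simple eigenvalue of $A$, with spectral projection $P$. Let $\delta,\eta\in(0,1]$, and let $\PP(\xi>x)=(\delta/x)^\beta$ for $x\ge\delta$. Then, for all $y,z\in\R^n$,
\[
\PP\big(|y^Te^{A\xi}z|<\eta|y^TPz|\big)\le C\delta^{-1}\eta^{1/n}.
\]
\end{lem}

\begin{proof}
We may assume $y^TPz=1$. Put $\varphi(u)=y^Te^{Au}z$ and $Z=(\varphi,\varphi',\dots,\varphi^{(n-1)})$. There is a polynomial $q$ of degree $n-1$ with $P=q(A)$. Thus $q(\dd/\dd u)\varphi=y^TPe^{Au}z=1$, and so $\|Z(u)\|_\infty\ge c$ for every $u$.

By the Cayley--Hamilton theorem, $Z$ solves a linear differential equation whose matrix depends only on $A$. There is therefore $h=h(A)\in(0,1]$ such that $\|Z(u')-Z(u)\|_\infty\le\frac12\|Z(u)\|_\infty$ for $u\le u'\le u+h$. On each interval of length $h$, one of $\varphi,\dots,\varphi^{(n-1)}$ then has modulus at least $c/2$ throughout. By Lemma~\ref{sublevel}, the set $\{|\varphi|<\eta\}$ has measure at most $C\eta^{1/n}$ in that interval. (If the large coordinate is $\varphi$ itself, the set is empty unless $\eta>c/2$.)

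The density of $\xi$ decreases on $[\delta,\infty)$ and is at most $1/\delta$. Its suprema over the intervals $[\delta+jh,\delta+(j+1)h]$, $j\ge0$, therefore sum to at most $1/\delta+1/h$. The claim follows.
\end{proof}

The second observation is deterministic. It will show that the number of projections needed to cross a stretch of time depends only on the dimension, however often the perturbation turns the state during that stretch.

\begin{lem}\label{chain}
Let $K\ge1$, and let $u_0,\dots,u_N,v_0,\dots,v_N\in\R^n$ satisfy
\[
u_i^Tv_i=1,\qquad\|u_i\|,\|v_i\|\le K,\qquad\|v_{i+1}-v_i\|\le1/(4K).
\]
Then there are indices $0=i_0<\dots<i_q=N$, with $q\le n$, such that $|u_{i_{\nu+1}}^Tv_{i_\nu}|\ge(8K^2)^{-n}$ for $0\le\nu<q$.
\end{lem}

\begin{proof}
Go through the indices in increasing order. Let $V_i$ be the span of the $v_j$ with $j<i$ and $j$ marked, and mark $i$ if $\operatorname{dist}(v_i,V_i)>1/(4K)$. The index $0$ is marked because $\|v_0\|\ge1/K$. The marked vectors are linearly independent, so there are at most $n$ of them.

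Let $i\ge1$. Whether or not $i-1$ is marked, $\operatorname{dist}(v_{i-1},V_i)\le1/(4K)$. Hence $\operatorname{dist}(v_i,V_i)\le1/(2K)$, and the orthogonal projection $\bar v$ of $v_i$ on $V_i$ satisfies $u_i^T\bar v\ge1/2$. Write $\bar v=\sum c_jv_j$, where $j$ runs over the $p\le n$ marked indices below $i$. These $v_j$ span a parallelepiped of $p$-volume at least $(4K)^{-p}$. Cramer's rule and Hadamard's inequality give $|c_j|\le(4K^2)^n$. So some marked $j<i$ satisfies
\[
|u_i^Tv_j|\ge(2n)^{-1}(4K^2)^{-n}\ge(8K^2)^{-n}.
\]
Start at $i=N$ and repeat this step. Each step lands on a smaller marked index, so $0$ is reached after at most $n$ steps.
\end{proof}

\begin{lem}\label{lower}
If $0$ is an algebraically simple eigenvalue of $A$, then the solution of Eq.~\eqref{linear} almost surely satisfies $\log\|\Phi(t)\|\ge-CR(2E_t)$ for large $t$.
\end{lem}

\begin{proof}
A fixed change of basis alters $\|\Phi\|$ and $R$ by bounded factors. We may thus assume that $A\ee=0$, $\ee^TA=0$ and $P=\ee\ee^T$ for a unit vector $\ee$. Fix a large power $s$ of $2$, and put
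\[
L=L(s),\qquad K=e^{(1+\|A\|)L},\qquad\delta=K^{-9/\min(\beta,1-\beta)},\qquad\eta=(\delta^3K^{-5})^n.
\]
Note that $s\le K$, that $\int_0^s\|Q\|^2\le K$, and that $\eta\ge e^{-CL}$.

Call a jump of $U$ \emph{small} if its size is at most $\delta$. Let $\rho_1<\dots<\rho_N$ be the times of the other jumps in $(0,s]$, and let $\xi_1,\dots,\xi_N$ be their sizes. Put $\rho_0=0$, $t_i=U(\rho_i)$ and
\[
\psi(j,i)=\ee^T\Phi(t_j)\Phi(t_i)^{-1}\ee,\qquad W(r)=G(r)+\sum_{r'\le r}\min(\Delta_{r'},L).
\]
For $0\le i<N$ we have
\begin{equation}\label{factor}
\Phi(t_{i+1})\Phi(t_i)^{-1}=e^{A\xi_{i+1}}T_i,\qquad T_i:=\Phi(U(\rho_{i+1}-))\Phi(t_i)^{-1}.
\end{equation}
Let $\mathcal H$ be the $\sigma$-field generated by $N$, the $\rho_i$ and the small jumps. Since $A$ is constant and $Q$ is deterministic, each $T_i$ is $\mathcal H$-measurable. Given $\mathcal H$, the $\xi_i$ are independent and have the law in Lemma~\ref{smallball}.

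\emph{Step 1.} We claim that, outside an event of probability at most $C/s+(\log s)^{-2}$, the following hold.
\begin{itemize}
\item[(a)] $N\le K^2/\delta$; the $\rho_i$ cut $[0,s]$ into intervals of length at most $K^{-7}$; and the small jumps in $[0,s]$ have total size at most $K^{-7}$.
\item[(b)] $W(s)\le CR(s)$.
\item[(c)] $|\psi(j,0)|\ge\eta\,|\psi(j,i)|\,|\psi(i,0)|$ for all $0\le i<j\le N$.
\end{itemize}
For (a), we have $\mathbb EN\le K/\delta$, and the total size of the small jumps has mean at most $Cs\delta^{1-\beta}\le CK^{-8}$. Markov's inequality handles these two assertions. A given subinterval of length $K^{-7}/2$ contains no $\rho_i$ with probability at most $\exp(-cK^{-7}\delta^{-\beta})\le\exp(-cK^2)$, and a grid of such intervals has at most $2K^8$ members. So (a) fails with probability at most $C/K$.

For (b), the exponential formula for Poisson processes gives
\[
\mathbb E\exp\Big(\sum_{r\le s}\min(\Delta_r/L,1)\Big)=\exp\Big(s\int\big(e^{\min(x/L,1)}-1\big)\Pi(\dd x)\Big)\le\exp(CsL^{-\beta}).
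\]
The sum thus exceeds $CsL^{-\beta}+2\log\log s$ with probability at most $(\log s)^{-2}$.

Assertion (c) is trivial for $i=0$. For $1\le i<j$, write
\[
\psi(j,0)=y^Te^{A\xi_i}z,\qquad y^T=\ee^T\Phi(t_j)\Phi(t_i)^{-1},\qquad z=T_{i-1}\Phi(t_{i-1})\ee.
\]
By Eq.~\eqref{factor}, $y$ and $z$ are determined by $\mathcal H$ and the sizes other than $\xi_i$. Since $\ee^Te^{A\xi_i}=\ee^T$, we also have $y^TPz=\psi(j,i)\psi(i,0)$. Apply Lemma~\ref{smallball} conditionally and sum over the pairs $(i,j)$. The probability that $N\le K^2/\delta$ and (c) fails is at most $(K^2/\delta)^2C\delta^{-1}\eta^{1/n}=C/K$.

This proves the claim. By the Borel--Cantelli lemma, (a)--(c) hold almost surely for all large powers $s$ of $2$. The rest of the proof is deterministic.

\emph{Step 2.} By (a) and the Cauchy--Schwarz inequality, $G$ increases by at most $(K^{-7}K)^{1/2}=K^{-3}$ on each interval cut out by the $\rho_i$. For large $s$, Eq.~\eqref{transition} then gives
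\begin{equation}\label{nearI}
\|T_i^{\pm1}-I\|\le1/(4K^2).
\end{equation}
In particular $\psi(i+1,i)=\ee^TT_i\ee\ge1/2$, and (c) yields
\begin{equation}\label{between}
|\psi(i+1,0)|\ge\tfrac12\eta\,|\psi(i,0)|\ge e^{-CL}|\psi(i,0)|.
\end{equation}

Group the indices $0,\dots,N$ into blocks according to the value of $\lfloor W(\rho_i)/L\rfloor$. By (b), there are at most $CR(s)/L$ blocks. Let $p$ be the first index of a block and $j$ any index in it. Then $W(\rho_j)-W(\rho_p)<L$, so every jump in $(\rho_p,\rho_j]$ has size less than $L$, and
\[
t_j-t_p+G(\rho_j)-G(\rho_p)<L.
\]
For $p\le i\le j$, Eq.~\eqref{transition} shows that $M_i=\Phi(t_i)\Phi(t_p)^{-1}$ satisfies $\|M_i^{\pm1}\|\le K$. Put $u_i=M_i^T\ee$ and $v_i=M_i^{-1}\ee$, so that $u_{i'}^Tv_i=\psi(i',i)$. Since $e^{-A\xi_{i+1}}\ee=\ee$, Eqs.~\eqref{factor} and \eqref{nearI} give
\[
\|v_{i+1}-v_i\|=\|M_i^{-1}(T_i^{-1}-I)\ee\|\le1/(4K),\qquad p\le i<j.
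\]
Lemma~\ref{chain} now provides a chain from $p$ to $j$ with at most $n$ steps. Using (c) at each step, we obtain
\begin{equation}\label{within}
|\psi(j,0)|\ge\eta^n(8K^2)^{-n^2}|\psi(p,0)|\ge e^{-CL}|\psi(p,0)|.
\end{equation}
Start from $\psi(0,0)=1$, use Eq.~\eqref{within} inside each block, and use Eq.~\eqref{between} to pass to the next block. Each block costs a factor $e^{-CL}$, so
\[
|\psi(j,0)|\ge e^{-CR(s)},\qquad0\le j\le N.
\]

\emph{Step 3.} Given a large $t$, choose the power $s$ of $2$ with $E_t\le s<2E_t$. Let $j$ be the last index with $\rho_j\le E_t$. If $t\le t_j$, then $t\in[U(\rho_j-),t_j]$ and $\ee^T\Phi(t)\ee=\psi(j,0)$. If $t>t_j$, the bound in Eq.~\eqref{nearI} also holds for $\Phi(t)\Phi(t_j)^{-1}$, so $\|\Phi(t)\|\ge\frac12\|\Phi(t_j)\|$. In both cases $\|\Phi(t)\|\ge\frac12|\psi(j,0)|$. Since $R$ is nondecreasing, the lemma follows.
\end{proof}

We can now treat Eq.~\eqref{linear} for an arbitrary matrix $A$.

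\begin{thm}\label{main}
For every real $n\times n$ matrix $A$ there is $C=C(A,\beta)$ with the following property. If $Q$ is deterministic, Borel and locally square integrable, and $R$ is given by Eq.~\eqref{GLR}, then almost surely, for large $t$,
\[
|\log\sigma_i(t)-a_it|\le CR(2E_t),\qquad i=1,\dots,n.
\]
\end{thm}

\begin{proof}
For a matrix $M$, let $M^{[k]}$ be the derivative at $u=0$ of the exterior power $\wedge^ke^{uM}$. Then $\|M^{[k]}\|\le k\|M\|$, and the eigenvalues of $M^{[k]}$ are the sums of $k$ eigenvalues of $M$ with distinct indices. The matrix
\begin{equation}\label{wedge}
\Phi_k(t)=e^{-(a_1+\dots+a_k)t}\wedge^k\Phi(t)
\end{equation}
solves Eq.~\eqref{linear} with $A_k=A^{[k]}-(a_1+\dots+a_k)I$ and $Q^{[k]}$ in place of $A$ and $Q$. Put $D_0=0$ and
\[
D_k=\log\|\Phi_k(t)\|=\sum_{i\le k}(\log\sigma_i(t)-a_it).
\]
The largest real part of an eigenvalue of $A_k$ is $0$. So Eq.~\eqref{upper} gives $D_k\le kG(E_t)+CE_t\le CR(2E_t)$ for every $k$.

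Call $k$ a \emph{break} if $k\in\{0,n\}$ or $a_k>a_{k+1}$. At a break $k\ge1$, the first $k$ eigenvalues of $A$ are closed under conjugation, so their sum is $a_1+\dots+a_k$. Every other sum of $k$ eigenvalues has smaller real part. Hence $0$ is an algebraically simple eigenvalue of $A_k$, and Lemma~\ref{lower} gives $D_k\ge-CR(2E_t)$.

Between consecutive breaks, $k\mapsto a_1+\dots+a_k$ is affine and $k\mapsto\sum_{i\le k}\log\sigma_i(t)$ is concave. The lower bound for $D_k$ therefore extends to every $k$. Finally, $\log\sigma_i(t)-a_it=D_i-D_{i-1}$.
\end{proof}

\begin{corl}\label{spectrum}
In the setting of Theorem~\ref{main}, put
\[
\gamma(Q)=\limsup_{s\to\infty}\frac{G(s)}{\ell(s)},\qquad\varepsilon(Q)=\limsup_{s\to\infty}\frac{L(s)}{m(s)}.
\]
\begin{itemize}
\item[(1)] If $\varepsilon(Q)\le1$, then almost surely, for every $i$,
\[
\limsup_{t\to\infty}\big|t^{-1}\log\sigma_i(t)-a_i\big|\le C\big(\gamma(Q)+\varepsilon(Q)^{1-\beta}\big).
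\]
\item[(2)] If $\gamma(Q)=\varepsilon(Q)=0$, then almost surely $\lim_{t\to\infty}t^{-1}\log\|\Phi(t)x_0\|$ exists and belongs to $\{a_1,\dots,a_n\}$ for every $x_0\ne0$. On a suitable random basis it takes the values $a_1,\dots,a_n$.
\end{itemize}
\end{corl}

\begin{proof}
By Eq.~\eqref{scales}, $R/\ell=G/\ell+(L/m)^{1-\beta}+L/m$. Since $\ell(2s)/\ell(s)\to2^{1/\beta}$, part (1) follows from Theorem~\ref{main} and Eq.~\eqref{lilE}. In part (2) we have $G(E_t)=o(t)$, so Eq.~\eqref{transition} gives $\log\|\Phi(t')\Phi(t)^{-1}\|=o(t)$ uniformly for $|t'-t|\le1$. Apply Lemma~\ref{ruelle} to $T_j=\Phi(j)\Phi(j-1)^{-1}$, and use the same estimate between integer times.
\end{proof}

\begin{rem}\label{ordinary}
Part (2) covers every bounded $Q$, and it is not a consequence of smallness in the mean alone. Replace $E_t$ by $t$ and take $A=\operatorname{diag}(a_1,a_2)$ with $a_1>a_2$. Let $Q=-A+\frac\pi2\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ on the intervals $[j^2,j^2+1]$, $j\ge1$, and $Q=0$ elsewhere. Then $Q$ is bounded and $G(t)=O(\sqrt t)$. Each of these intervals exchanges the two axes, so every nonzero solution has exponent $(a_1+a_2)/2$.
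\end{rem}

On the random clock, such an exchange is blurred by the waiting times that occur while it is in progress. The next theorem limits the blurring by using very short pulses. It shows that the error term of Theorem~\ref{main} is attained.

\begin{thm}\label{example}
Suppose $a_1>a_n$, and let $k$ be the largest index with $a_k=a_1$. There are $c,C>0$ and $\varepsilon_0\in(0,1]$, depending only on $A$ and $\beta$, with the following property. Let $\lambda$ be nondecreasing, with $\log s\le\lambda(s)\le\varepsilon_0m(s)$ for large $s$. Then there is a smooth, deterministic, skew-symmetric $Q$ such that, as $s\to\infty$,
\[
G(s)=o(s),\qquad\|Q(s)\|\le e^{C\lambda(s)},\qquad L(s)\le C\lambda(s),
\]
and almost surely, for large $t$,
\begin{equation}\label{loss}
\log\sigma_k(t)\le a_kt-c\,E_t\,\lambda(E_t/4)^{1-\beta}.
\end{equation}
\end{thm}

\begin{proof}
Write $\R^n=V_+\oplus V_-$, where $V_+$ is the spectral subspace for the eigenvalues with real part $a_1$ and $V_-$ is the complementary one. Choose a unit vector $v\in V_+$ and a skew-symmetric matrix $S$ with $e^Sv\in V_-$. Let $\Phi_k$ and $A_k$ be as in Eq.~\eqref{wedge}, put $J=\wedge^ke^S$, and let $P$ be the spectral projection of $A_k$ at $0$.

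The range of $P$ is the line $\wedge^kV_+$, which is spanned by a wedge product having $v$ as a factor. Also, $P$ annihilates every wedge product having a factor in $V_-$. Hence, for some $\mu\in(0,1]$,
\begin{equation}\label{PJP}
PJP=0,\qquad\|e^{A_ku}-P\|\le Ce^{-\mu u}\quad(u\ge0).
\end{equation}

For large $j$ put
\[
\lambda_j=\lambda(2^j),\qquad N_j=\lceil2^j\lambda_j^{-\beta}\rceil,\qquad w_j=e^{-2\lambda_j/(1-\beta)}.
\]
Then $\varepsilon_0^{-\beta}\log\log2^j\le N_j=o(2^j)$ and $N_{j+1}\le2N_j$. Divide $[2^j,2^{j+1}]$ into $N_j$ equal \emph{stages}, each of length $(1+o(1))\lambda_j^\beta$. A stage consists of a central \emph{pulse} of length $w_j$ and two \emph{rests}. Let $Q(s)=q(s)S$, where $q\ge0$ is smooth and vanishes outside the pulses. On each pulse of level $j$, let $q$ have integral $1$ and be at most $2/w_j$. The bounds on $G$, $\|Q\|$ and $L$ follow directly.

The increment of $U$ over a pulse has the law of $w_j^{1/\beta}U(1)$. It exceeds $w_j$ with probability at most $Cw_j^{1-\beta}\le C4^{-j}$. So, almost surely, for large $j$ it is at most $w_j$ for all $N_j$ pulses. By variation of constants, the transition matrix of $\Phi_k$ over each such pulse is $J+O(w_j)$.

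Let $\xi,\xi'$ be the increments of $U$ over the two rests of a stage. By Eq.~\eqref{PJP}, the transition matrix over the stage satisfies
\[
\big\|e^{A_k\xi'}(J+O(w_j))e^{A_k\xi}\big\|\le C\big(e^{-\mu\xi}+e^{-\mu\xi'}+w_j\big).
\]
Call the stage \emph{good} if $\xi,\xi'\ge\lambda_j$. There is thus a constant $C_1\ge1$ such that the transition matrix over a good stage has norm at most $C_1e^{-\mu\lambda_j}$, and the transition matrix over any stage, or initial part of a stage, has norm at most $C_1$.

For large $j$, the stages are good independently, each with probability at least $p=\PP(U(1)\ge3^{1/\beta})^2>0$. Choose $\varepsilon_0$ so that $p\,\varepsilon_0^{-\beta}\ge16$. By Chernoff's bound, fewer than $pN_j/2$ stages of level $j$ are good with probability at most $e^{-pN_j/8}\le(j\log2)^{-2}$. Almost surely this happens for only finitely many $j$.

Hence there is a random $j_1$ such that, for large $j$ and $2^{j+1}\le E_t<2^{j+2}$,
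\[
\log\|\Phi_k(t)\|\le O(1)+\sum_{i=j_1}^jN_i\Big(\log C_1-\frac{\mu p}2\lambda_i\Big)+N_{j+1}\log C_1\le-\frac{\mu p}4N_j\lambda_j.
\]
Here we used that $\lambda_i\to\infty$, so that all terms of the sum may be assumed negative. Finally, $N_j\lambda_j\ge\frac14E_t\lambda(E_t/4)^{1-\beta}$ and $k(\log\sigma_k(t)-a_kt)\le\log\|\Phi_k(t)\|$. This proves Eq.~\eqref{loss}.
\end{proof}

\begin{corl}\label{threshold}
Let $A$ and $k$ be as in Theorem~\ref{example}.
\begin{itemize}
\item[(1)] For every $\varepsilon\in(0,1]$ there is a smooth skew-symmetric $Q$ with $\gamma(Q)=0$ and $\varepsilon(Q)\le\varepsilon$ such that, almost surely,
\[
\liminf_{t\to\infty}t^{-1}\log\sigma_k(t)\le a_k-c\,\varepsilon^{1-\beta},\qquad\limsup_{t\to\infty}t^{-1}\log\sigma_k(t)=a_k.
\]
\item[(2)] For every $\gamma>0$ there is $Q$ with $\gamma(Q)=\gamma$ and $\varepsilon(Q)=0$ such that, almost surely, $\limsup_{t\to\infty}t^{-1}\log\sigma_1(t)=a_1+\gamma/c_\beta$.
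\end{itemize}
Thus both terms in Corollary~\ref{spectrum}(1) have the optimal order, and neither vanishing condition in Corollary~\ref{spectrum}(2) can be replaced by a positive bound.
\end{corl}

\begin{proof}
For (1), apply Theorem~\ref{example} with $\lambda=\varepsilon\min(\varepsilon_0,1/C)\,m$. Then $E_t\lambda(E_t/4)^{1-\beta}\ge c\,\varepsilon^{1-\beta}\ell(E_t)$ for large $t$, and Eq.~\eqref{lilE} gives the bound on the lower limit. The upper limit is at most $a_k$ by Eq.~\eqref{loss}.

For the reverse inequality, Lemma~\ref{dichotomy} provides times $t=U(r)\to\infty$ with $U(r-)=o(t)$. At these times $\Phi(t)=e^{A\Delta_r}\Phi(U(r-))$, and $\log\|\Phi(U(r-))^{\pm1}\|=o(t)$ by Eq.~\eqref{transition}. The $k$th singular value of $e^{Au}$ is $e^{a_ku+o(u)}$, so $t^{-1}\log\sigma_k(t)\to a_k$ along these times.

For (2), take $Q(s)=\gamma\ell'(s)I$ for large $s$ and $Q=0$ before that. Then $\Phi(t)=e^{G(E_t)}e^{At}$, and Eq.~\eqref{lilE} applies.
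\end{proof}

\begin{rem}
If also $\lambda(2s)=O(\lambda(s))$, the perturbation in Theorem~\ref{example} has $R(s)=O(s\lambda(s)^{1-\beta})$. The two theorems then show that $a_kt-\log\sigma_k(t)$ has exact order $E_t\lambda(E_t)^{1-\beta}$ at all large times. For example, take $\lambda(s)=\log s$. When $a_1>a_n$, the worst deviation among polynomially bounded $Q$ with $G(s)=O(s)$ has order $E_t(\log E_t)^{1-\beta}$.
\end{rem}

We return to the nonlinear system, Eq.~\eqref{nonlinear}, with $g$ only locally integrable. Put
\[
\vartheta=\limsup_{t\to\infty}\frac{G(E_t)}t=\limsup_{s\to\infty}\frac{G(s)}{U(s)}.
\]
By Kolmogorov's zero-one law, $\vartheta$ is almost surely constant. If $G(s)/\ell(s)\to\gamma$, then $\vartheta=\gamma/c_\beta$ by Lemma~\ref{lil}. Corollary~\ref{threshold} shows that exact growth rates can fail to exist even when $\vartheta=0$. The upper exponents can nevertheless be described completely.

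\begin{thm}\label{bands}
Let $A$ be any real $n\times n$ matrix, and suppose $\vartheta<\infty$. For every admissible $f$, every nonanticipating solution of Eq.~\eqref{nonlinear} with $x_0\ne0$ almost surely satisfies
\[
\chi(X)\in\bigcup_{i=1}^n[a_i,a_i+\vartheta].
\]
Each point of this set is the almost sure upper exponent for some admissible $f$ and some $x_0$. In particular, the trivial solution is almost surely exponentially stable for all admissible $f$ if and only if $a_1+\vartheta<0$.
\end{thm}

\begin{proof}
For $\theta\in[0,1]$ and $f(s,x)=\theta g(s)x$, the solution is $X(t)=e^{\theta G(E_t)}e^{At}x_0$. Taking $x_0\neq0$ in the spectral subspace belonging to the real part $a_i$ gives $\chi(X)=a_i+\theta\vartheta$. So every point of the set is attained.

Now let $f$ and $X$ be arbitrary. Eqs.~\eqref{lilE} and \eqref{upper} give $\chi(X)\le a_1+\vartheta$. It suffices to prove that $\chi(X)\ge a_n$ and that, whenever $a_k>a_{k+1}$,
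\begin{equation}\label{either}
\chi(X)\ge a_k\qquad\text{or}\qquad\chi(X)\le a_{k+1}+\vartheta
\end{equation}
almost surely. Indeed, the smallest $i$ with $\chi(X)\ge a_i$ then satisfies $\chi(X)\le a_i+\vartheta$.

Fix such a $k$. Write $x=x^++x^-$ for the spectral splitting into real parts at least $a_k$ and at most $a_{k+1}$. For $x\ne0$ define the Borel function
\[
\tau(x)=\inf\{u\ge0:\|e^{Au}x^+\|\ge\|e^{Au}x^-\|\}\in[0,\infty].
\]
For $0<u\le\tau(x)$ we have $\|e^{Au}x\|\le2\|e^{Au}x^-\|\le C(1+u)^ne^{a_{k+1}u}\|x\|$. Using the crude growth rate $\|A\|$ for $u\le1$ and after time $\tau(x)$, we get, for all $u\ge0$,
\begin{equation}\label{slow}
\log\frac{\|e^{Au}x\|}{\|x\|}\le a_{k+1}u+C\log(1+u)+C(u-\tau(x))_+.
\end{equation}
If $\tau=\tau(x)$ is finite, then $\|e^{A\tau}x^+\|\ge\frac12\|e^{A\tau}x\|\ge\frac12e^{-\|A\|\tau}\|x\|$. Following this component from time $\tau$ onward gives, for $u\ge\tau$,
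\begin{equation}\label{fast}
\log\frac{\|e^{Au}x\|}{\|x\|}\ge a_ku-C\big(1+\tau+\log(1+u)\big).
\end{equation}

The process $Y_r=X(U(r-))$ is adapted and left continuous. Put $\tau_r=\tau(Y_r)$, and apply Lemma~\ref{dichotomy} to the predictable process $\zeta_r=1+U(r-)+\tau_r$.

In the first alternative, there are times $t=U(r)\to\infty$ with $\Delta_r/t\to1$ and $\zeta_r=o(t)$. Since $\vartheta<\infty$, Eq.~\eqref{gapformula} gives $\log\|Y_r\|\ge-O(U(r-))=-o(t)$. Eq.~\eqref{fast}, with $x=Y_r$ and $u=\Delta_r$, then yields $\chi(X)\ge a_k$.

In the second alternative, note that $\Delta_r(t)>\tau_r$ implies $1+t\ge\zeta_r$. Hence, for $r\le E_t$,
\[
\frac{(\Delta_r(t)-\tau_r)_+}{1+t}\le\min(1,\Delta_r/\zeta_r).
\]
The right side is summable in $r$, and for each fixed $r$ the left side tends to $0$ as $t\to\infty$. By dominated convergence, $\sum_{r\le E_t}(\Delta_r(t)-\tau_r)_+=o(t)$. Insert Eq.~\eqref{slow} into Eq.~\eqref{gapformula} and use Eq.~\eqref{lln} to obtain
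\[
\log\|X(t)\|\le a_{k+1}t+G(E_t)+o(t).
\]
This proves Eq.~\eqref{either}.

Finally, Eq.~\eqref{fast} also holds for $k=n$ with $\tau\equiv0$. In that case the first alternative of Lemma~\ref{dichotomy} holds almost surely, and so $\chi(X)\ge a_n$.
\end{proof}

\begin{rem}
The intervals in Theorem~\ref{bands} extend only to the right of the $a_i$, and their length does not depend on $A$. On the ordinary clock, by contrast, the perturbations $f=\pm\vartheta x$ move an exponent in both directions. If $G=o(\ell)$, the intervals reduce to points. In that case an admissible feedback, whatever its peak size, can only select one of the rates already present in $A$ as the upper exponent.
\end{rem}

\end{document}
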